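\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{Exponential Convergence of the Sinkhorn--Frank--Wolfe Flow\\ by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kazeykina, Ren, Wang and Zhang showed that the Sinkhorn--Frank--Wolfe flow for
entropic optimal transport with a convex functional cost converges at rate
$e^{-t}$, in energy and in relative entropy. We give a short proof that never
differentiates the entropy. It uses no Schr\"odinger potentials, density bounds
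or optimality system, and it applies to every initial coupling of finite entropy.
A separate argument recovers the exact energy dissipation identity.
\end{abstract}

\section{Introduction}

Entropic optimal transport selects, among the couplings of two probability
measures, the one closest in relative entropy to a reference measure
\cite{Csiszar,Nutz}. Congestion and other interactions can be modelled by adding
a convex function of the coupling. Let $\mu,\nu$ be probability measures on
Polish spaces $\X,\Y$, let $\Pi=\Pi(\mu,\nu)$ be the set of their couplings, and
let $R\ll\mu\otimes\nu$ be a probability measure. The problem is then
\begin{equation}\label{eq:problem}
V_\star:=\inf_{\pi\in\Pi}V(\pi),\qquad V(\pi):=F(\pi)+H(\pi\|R),
\end{equation}
with $F$ convex. Kazeykina, Ren, Wang and Zhang \cite{KRWZ} solve it with the
Sinkhorn--Frank--Wolfe (SFW) flow $\dot P_t=\hat P_t-P_t$, where $\hat P_t$ solves
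\eqref{eq:problem} with $F$ replaced by its tangent at $P_t$. Their main result
\cite[Theorem~2.10]{KRWZ} states that, for the minimizer $\pi^\star$,
\[
H(P_t\|\pi^\star)\le V(P_t)-V_\star\le e^{-t}\bigl(V(P_0)-V_\star\bigr).
\]

Without marginal constraints, this flow is the entropic fictitious play of Chen,
Ren and Wang \cite{CRW}; see Lavigne \cite{Lavigne} for discrete schemes and other
regularizers. The shortest proof we know in that setting is due to Nitanda et
al.\ \cite{Nitanda23}. It differentiates $V(P_t)$ and applies the entropy
sandwich of \cite{Chizat,Nitanda22}, using the Gibbs form of $\hat P_t$ and
$\pi^\star$. The proof in \cite{KRWZ} follows the same plan, and the marginal
constraints make it longer. It represents $\hat P_t$ by Schr\"odinger potentials
and bounds them uniformly in order to differentiate the entropy. It then passes
these bounds to $\pi^\star$ by compactness, and restarts the flow at $\pi^\star$
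to derive an optimality system.

We show that all of these steps can be omitted. The measure $P_t$ is an average
of $P_0$ and the earlier $\hat P_s$, so Jensen's inequality bounds its entropy,
and this gives the right inequality. The left inequality comes from comparing
$\pi^\star$ with a mixture of $\pi^\star$ and $P_t$. Neither step uses more about
$\Pi$ than its convexity. Omitting the density bounds also closes a gap, since
those bounds can fail under the hypotheses of \cite{KRWZ}.

Both devices have precedents. The averaging argument is that of Diakonikolas and
Orecchia \cite[Sections~2.1 and~3.6]{DO} for the finite-dimensional generalized
Frank--Wolfe method, following Nesterov \cite{Nesterov}. The mixture argument is
Tops\o e's approach \cite{Topsoe} to Csisz\'ar's projection inequality
\cite{Csiszar}, with a convex term added; its conclusion is a form of the
three-point inequality of proximal methods \cite{CT}. Our contribution is to
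observe that together they prove the whole theorem.

Section~\ref{sec:main} states the results. Section~\ref{sec:example} gives an
example in which the density bounds fail; nothing else depends on it.
Section~\ref{sec:proofs} contains the proofs, and the proof of the convergence
theorem is complete at the end of Section~\ref{sec:conv}.

\subsection{Notation}

\noindent\textbf{Measures:} For a finite signed measure $m$ on $\X\times\Y$, we
write $\la\varphi,m\ra=\int\varphi\,dm$ and $\|m\|=|m|(\X\times\Y)$. Through
densities, $\Pi_R:=\{\pi\in\Pi:\pi\ll R\}$ is a closed convex subset of $L^1(R)$.
The set $\Pi$ is weakly compact by Prokhorov's theorem. The $1$-Wasserstein
distance is denoted by $W_1$, and $(f\oplus g)(x,y)=f(x)+g(y)$.

\smallskip
\noindent\textbf{Relative entropy:} We set $H(P\|Q)=\int\log\frac{dP}{dQ}\,dP$ if
$P\ll Q$, and $H(P\|Q)=\infty$ otherwise. We use the following textbook facts
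(see, e.g., \cite[Section~1]{Nutz}): $H$ is jointly convex, it is jointly weakly
lower semicontinuous, and it satisfies Pinsker's inequality
$\|P-Q\|^2\le2H(P\|Q)$.

\section{Main Results}\label{sec:main}

The hypotheses on the spaces and on the cost are those of \cite{KRWZ}.

\begin{assumption}\label{ass:space}
The space $\X\times\Y$ has finite diameter $D$.
\end{assumption}

\begin{assumption}\label{ass:F}
The functional $F:\mathcal P(\X\times\Y)\to\mathbb R$ has the following
properties.
\begin{enumerate}
\item[(i)] It is convex and nonnegative.
\item[(ii)] It has a linear derivative
$\phi_P(x,y)=\frac{\delta F}{\delta\pi}(P,x,y)$, continuous in $(P,x,y)$, with
$\sup_P(\sup\phi_P-\inf\phi_P)<\infty$. Thus, for all $P,\pi$,
\[
F(\pi)-F(P)=\int_0^1\la\phi_{P+\eta(\pi-P)},\pi-P\ra\,d\eta.
\]
\item[(iii)] For some $L>0$, we have
$\|\phi_P-\phi_Q\|_{L^\infty(\mu\otimes\nu)}\le L\,W_1(P,Q)$ for all $P,Q\in\Pi$.
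\end{enumerate}
\end{assumption}

Since $W_1(P,Q)\le D\|P-Q\|$, condition (iii) gives, with $K:=LD$,
\begin{equation}\label{eq:lip}
\|\phi_P-\phi_Q\|_{L^\infty(R)}\le K\|P-Q\|,\qquad P,Q\in\Pi.
\end{equation}
In \cite{KRWZ}, the initial density $dP_0/dR$ lies between two positive constants.
We need only the following consequence.

\begin{assumption}\label{ass:init}
The initial coupling $P_0\in\Pi$ satisfies $H(P_0\|R)<\infty$.
\end{assumption}

\noindent\textbf{Inner step (Sinkhorn):} For $P\in\Pi$, let $\hat P=T(P)$
minimize over $\Pi$ the functional
\begin{equation}\label{eq:model}
V_P(\pi):=F(P)+\la\phi_P,\pi-P\ra+H(\pi\|R).
\end{equation}
\textbf{Outer step (Frank--Wolfe):} The SFW flow solves $\dot P_t=\hat P_t-P_t$,
where $\hat P_t=T(P_t)$. In integral form,
\begin{equation}\label{eq:flow}
P_t=e^{-t}P_0+\int_0^te^{s-t}\hat P_s\,ds.
\end{equation}
The next proposition shows that these objects are well defined.

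\begin{proposition}[Well-posedness]\label{prop:wp}
Under Assumptions~\ref{ass:space}--\ref{ass:init}, the functional $V$ has a unique
minimizer $\pi^\star$ on $\Pi$, and each $V_P$ has a unique minimizer $\hat P$.
Equation \eqref{eq:flow} has a unique solution $(P_t)_{t\ge0}$ in $\Pi$. It stays
in $\Pi_R$ and is of class $C^1$ in $L^1(R)$.
\end{proposition}

\begin{theorem}[Exponential convergence]\label{thm:conv}
Under Assumptions~\ref{ass:space}--\ref{ass:init}, for all $t\ge0$,
\begin{equation}\label{eq:main}
H(P_t\|\pi^\star)\le V(P_t)-V_\star\le e^{-t}\bigl(V(P_0)-V_\star\bigr).
\end{equation}
Moreover, $V(P_t)$ decreases to $V_\star$, and $P_t\to\pi^\star$ in relative
entropy, in total variation and weakly.
\end{theorem}

In \cite{KRWZ}, this theorem is deduced from a dissipation identity
\cite[Theorem~2.9]{KRWZ}. Our proof does not use the identity. We establish it
afterwards, so that both theorems of \cite{KRWZ} are recovered in full.

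\begin{theorem}[Energy dissipation identity]\label{thm:edi}
Let Assumptions~\ref{ass:space}--\ref{ass:init} hold, and suppose that
$dP_0/dR\ge b$ for a constant $b>0$. Then $t\mapsto V(P_t)$ is $C^1$ on
$[0,\infty)$, and
\[
\frac{d}{dt}V(P_t)=-H(\hat P_t\|P_t)-H(P_t\|\hat P_t)\le-\bigl(V(P_t)-V_\star\bigr).
\]
\end{theorem}

\section{An Example Without Density Bounds}\label{sec:example}

Lemmas~4.5 and~4.6 of \cite{KRWZ} assert that $\log(d\hat P_t/dR)$ and
$\log(d\pi^\star/dR)$ are bounded. The following example shows that this requires
more than $R\ll\mu\otimes\nu$.

Let $\X=\Y$ be the disjoint union of the blocks $\{1,\dots,n\}$, $n\ge2$, with the
discrete metric. In block $n$, let $R$ give mass $c_n$ to each pair $(i,i)$ and
$(i,i+1)$, and mass $c_n/n$ to $(n,1)$, where the $c_n>0$ are chosen to make the
total mass one. Let $\mu,\nu$ be the marginals of $R$, and take $P_0=R$ and
$F(\pi)=\pi(\{x\ne y\})$. All hypotheses of \cite{KRWZ} hold, and
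$\hat P_t=\pi^\star$ because $F$ is linear.

In block $n$, a coupling $\pi\ll R$ is obtained from $R$ by adding $c_n\theta$ to
each diagonal mass and subtracting it from each off-diagonal mass, with
$-1\le\theta\le1/n$. The contribution of this block to $V$ has derivative
\[
c_n\bigl[n\log(1+\theta)-(n-1)\log(1-\theta)-\log(1-n\theta)-n\bigr],
\]
which increases from $-\infty$ to $+\infty$ and so vanishes at the optimum. Hence
\[
\frac{d\pi^\star}{dR}(n,1)=1-n\theta
=e^{-n}(1+\theta)^n(1-\theta)^{1-n}\le e^{2-n}.
\]
The log-density is therefore unbounded. Theorems~\ref{thm:conv}
and~\ref{thm:edi} still apply.

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Preliminaries and proof of Proposition~\ref{prop:wp}}

The convex function $\eta\mapsto F(P+\eta(\pi-P))$ has derivative
$\la\phi_P,\pi-P\ra$ at $0$, by Assumption~\ref{ass:F}(ii) and dominated
convergence. So $F$ lies above its tangents, that is, $V_P\le V$. In particular,
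\begin{equation}\label{eq:below}
\inf_\Pi V_P\le V_\star\qquad\text{for all }P\in\Pi.
\end{equation}
Also, Assumption~\ref{ass:F}(ii) and \eqref{eq:lip} give
\begin{equation}\label{eq:taylor}
|F(\pi)-F(P)-\la\phi_P,\pi-P\ra|\le\tfrac K2\|\pi-P\|^2,\qquad P,\pi\in\Pi_R.
\end{equation}

\begin{lemma}[Growth away from a minimizer]\label{lem:growth}
Let $G:\Pi\to\mathbb R$ be convex, and let $Q$ minimize $J=G+H(\cdot\|R)$ on
$\Pi$, with $J(Q)<\infty$. Then $H(P\|Q)\le J(P)-J(Q)$ for all $P\in\Pi$.
\end{lemma}

\begin{proof}
We may assume $J(P)<\infty$. Let $M=\eps P+(1-\eps)Q$ with $0<\eps<1$. Then
$H(M\|R)<\infty$ by convexity, so $\log\frac{dM}{dR}$ is integrable under $P$ and
$Q$. Factoring the densities of $P$ and $Q$ through $M$ gives
\[
\eps H(P\|R)+(1-\eps)H(Q\|R)=H(M\|R)+\eps H(P\|M)+(1-\eps)H(Q\|M).
\]
Drop the last term, and use the convexity of $G$ and the minimality of $Q$:
\[
\eps J(P)+(1-\eps)J(Q)\ge J(M)+\eps H(P\|M)\ge J(Q)+\eps H(P\|M).
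\]
Thus $H(P\|M)\le J(P)-J(Q)$. As $\eps\to0$ we have $M\to Q$, and lower
semicontinuity concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
The functional $F$ is the supremum of its tangents, which are weakly continuous.
Hence $V$ and $V_P$ are lower semicontinuous on the compact set $\Pi$. They are
finite at $P_0$, so they have minimizers, which lie in $\Pi_R$ and are unique by
Lemma~\ref{lem:growth}. Pinsker's inequality, the lemma applied to $V_P$ and to
$V_Q$, and \eqref{eq:lip} yield
\[
\|\hat P-\hat Q\|^2\le H(\hat Q\|\hat P)+H(\hat P\|\hat Q)
\le\la\phi_P-\phi_Q,\hat Q-\hat P\ra\le K\|P-Q\|\,\|\hat P-\hat Q\|.
\]
So $T$ is $K$-Lipschitz in total variation. The right side of \eqref{eq:flow} is
an average of elements of $\Pi_R$ and is norm continuous in $t$. It therefore
defines a contraction of $C([0,\tau];\Pi_R)$ when $K\tau<1$, and every solution
belongs to this space. Solving on successive intervals of length $\tau$ gives a
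unique global solution. It is $C^1$ because $s\mapsto\hat P_s$ is continuous.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

\begin{proof}
The left inequality in \eqref{eq:main} is Lemma~\ref{lem:growth} with $G=F$.

For the right one, \eqref{eq:taylor} gives
$\frac{d}{ds}F(P_s)=\la\phi_{P_s},\hat P_s-P_s\ra$, so that
\begin{equation}\label{eq:F}
e^tF(P_t)=F(P_0)+\int_0^te^s\bigl(F(P_s)+\la\phi_{P_s},\hat P_s-P_s\ra\bigr)\,ds.
\end{equation}
The weights in \eqref{eq:flow} have total mass one, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
e^tH(P_t\|R)\le H(P_0\|R)+\int_0^te^sH(\hat P_s\|R)\,ds.
\end{equation}
Adding the two and using \eqref{eq:below}, we obtain
\[
e^tV(P_t)\le V(P_0)+\int_0^te^s\,V_{P_s}(\hat P_s)\,ds\le V(P_0)+(e^t-1)V_\star.
\]
This proves \eqref{eq:main}. In particular, each $P_s$ has finite entropy, and
\eqref{eq:main} for the flow started at $P_s$ shows that $V(P_t)\le V(P_s)$ when
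$t\ge s$. Convergence in total variation, and hence weak convergence, follows from
Pinsker's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edi}}

To obtain an identity, we need the case of equality in Lemma~\ref{lem:growth} and
the exact form of \eqref{eq:jensen}. The former belongs to the classical theory of
Schr\"odinger potentials. We include a proof because $R$ need not be equivalent to
$\mu\otimes\nu$. Its three steps follow Csisz\'ar \cite{Csiszar}, the closedness
arguments of \cite{BL,FG}, and a truncation found in \cite{Nutz}.

\begin{lemma}[Pythagorean identity]\label{lem:pyth}
If $P\in\Pi$ and $H(P\|R)<\infty$, then $V(P)-V_P(\hat P)=H(P\|\hat P)$.
\end{lemma}

\begin{proof}
Put $Q=\hat P$ and $\ell=\phi_P+\log\frac{dQ}{dR}\in L^1(Q)$.
Lemma~\ref{lem:growth} gives $H(P\|Q)<\infty$. Hence $P\ll Q$ and
$\ell=\phi_P+\log\frac{dP}{dR}-\log\frac{dP}{dQ}\in L^1(P)$. It follows that
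\[
V(P)-V_P(Q)-H(P\|Q)=\la\ell,P-Q\ra,
\]
and we must show that the right side vanishes.

\emph{Step 1.} Let $h\in L^\infty(Q)$ annihilate all $f\oplus g$ with $f,g$
bounded and Borel. For small $|\eps|$, the measure $(1+\eps h)Q$ lies in $\Pi$,
and
\[
V_P\bigl((1+\eps h)Q\bigr)=V_P(Q)+\eps\la h\ell,Q\ra+O(\eps^2).
\]
Minimality forces $\la h\ell,Q\ra=0$. By the Hahn--Banach theorem, $\ell$ is an
$L^1(Q)$ limit of such sums $f_n\oplus g_n$. Along a subsequence, these converge
pointwise to $\ell$ on a Borel set $A$ with $Q(A)=1$, on which $\ell$ is finite.
As $Q\ll\mu\otimes\nu$, we may delete from $A$ all its $\nu$-null sections
$A_x=\{y:(x,y)\in A\}$.

\emph{Step 2.} Call $y,y'$ equivalent if $g_n(y)-g_n(y')$ converges in
$\mathbb R$. The classes are Borel, and at most countably many have positive
$\nu$-measure. In each of these, fix a point $y_k$ and set
$g=\lim_n(g_n-g_n(y_k))$ on that class. Set $g=0$ elsewhere. For $y,y'\in A_x$ we
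have $g_n(y)-g_n(y')\to\ell(x,y)-\ell(x,y')$. So a nonempty $A_x$ lies in a single
class of positive measure, and $\ell(x,\cdot)-g$ is constant on $A_x$. Call this
constant $f(x)$, and set $f(x)=0$ if $A_x$ is empty. Since the constant is a
$\nu$-average over $A_x$, the function $f$ is Borel by Fubini's theorem. Thus
$\ell=f\oplus g$ on $A$, and $P(A)=Q(A)=1$.

\emph{Step 3.} Let $f^N,g^N$ be the truncations of $f,g$ to $[-N,N]$. Then
$\la f^N\oplus g^N,P-Q\ra=0$, because $P$ and $Q$ have the same marginals.
Truncation is odd and $1$-Lipschitz, so $|f^N\oplus g^N|\le|\ell|$ on $A$.
Dominated convergence gives $\la\ell,P-Q\ra=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edi}]
The minimum of $\la\phi_{P_s},\cdot\ra+H(\cdot\|R)$ over $\Pi_R$ is continuous in
$s$ by \eqref{eq:lip}. So is $\la\phi_{P_s},\hat P_s\ra$, and hence so is their
difference $H(\hat P_s\|R)$.

Choose jointly measurable densities $\hat\rho_s=d\hat P_s/dR$, and define
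$\rho_s=dP_s/dR$ pointwise by \eqref{eq:flow}. At $R$-almost every point,
$s\mapsto\rho_s$ is locally absolutely continuous and $\rho_s\ge be^{-s}$.
Therefore, for almost every $s$,
\[
\partial_s(e^s\rho_s\log\rho_s)=e^sw_s,\qquad
w_s:=\hat\rho_s\log\rho_s+\hat\rho_s-\rho_s.
\]
The lower bound on $\rho_s$ and the inequality $\log r\le r-1$ give
\[
u_s:=(\log b-s)\hat\rho_s-\rho_s\ \le\ w_s\ \le\ \hat\rho_s\log\hat\rho_s=:v_s.
\]
The functions $u_s,v_s$ are bounded in $L^1(R)$ locally uniformly in $s$, and their
integrals are continuous in $s$. If $s_n\to s$, then
$(\rho_{s_n},\hat\rho_{s_n})\to(\rho_s,\hat\rho_s)$ almost everywhere along a
subsequence. Fatou's lemma, applied to $w_{s_n}-u_{s_n}$ and to $v_{s_n}-w_{s_n}$,
then shows that
\[
s\longmapsto\int w_s\,dR=H(\hat P_s\|R)-H(\hat P_s\|P_s)
\]
is continuous. Fubini's theorem now gives the exact form of \eqref{eq:jensen}:
\[
e^tH(P_t\|R)=H(P_0\|R)+\int_0^te^s\bigl(H(\hat P_s\|R)-H(\hat P_s\|P_s)\bigr)\,ds.
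\]
Add \eqref{eq:F} and differentiate. As the integrands are continuous, $V(P_t)$ is
$C^1$, with
\[
\frac{d}{dt}V(P_t)=-H(\hat P_t\|P_t)-\bigl(V(P_t)-V_{P_t}(\hat P_t)\bigr).
\]
The last bracket equals $H(P_t\|\hat P_t)$ by Lemma~\ref{lem:pyth}, and it is at
least $V(P_t)-V_\star$ by \eqref{eq:below}.
\end{proof}

\end{document}
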